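# Multiple Consistent Roots of High-dimensional Generalized Estimating Equations

Claude

*Autonomous unpublished manuscript*

**Summary.** High-dimensional theory for generalized estimating equations (GEE) shows that some root is consistent and that some penalized solution selects the true model. We ask when there is only one consistent root. We consider a correctly specified marginal logistic or Poisson model with $n$ clusters of fixed size and a positive exchangeable working correlation. The $p$ covariates are sub-Gaussian and mutually independent, and their covariance over time is a matrix $K$ with nonnegative entries.

In the range $\log(n/p)\gg\sqrt{\log n}$ there is a dichotomy. If all entries of $K^{-1}\mathbf 1$ are positive, the consistent root is unique. If one entry is negative, uniqueness holds for $p=O(\log^2n)$ and fails for $p\gg\log^2n$. The number of consistent roots then exceeds every power of $n$, and we find the exact asymptotic distance to the nearest extra root.

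For a true model of bounded size and Gaussian noise covariates, we obtain two further results. When $p\le n^{1/2-\epsilon}$, the extra roots give the sandwich Wald statistic any prescribed limit. The same dichotomy also governs sparse solutions of the SCAD-penalized GEE, for polynomial $p\ge\sqrt n$ and under a curvature condition. On its unfavorable side, with $p=O(n)$, every noise covariate is selected by some consistent solution.

**Key words:** correlated discrete data; diverging number of parameters; GEE; multiple roots; oracle property; variable selection.

## 1. Introduction

Generalized estimating equations (Liang and Zeger, 1986) are the standard tool for regression with correlated binary or count responses. Wang (2011) extended their theory to a diverging number of covariates. Wang, Zhou and Qu (2012) added a SCAD penalty and proved an oracle property with $p$ of the same order as $n$. Both results assert that a good solution exists. The equations have no objective function with which to compare solutions, and Wang, Zhou and Qu name multiple roots as one of two factors that may separate their theorem from practical performance.

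When $p$ is fixed, existence is nearly enough, because the consistent root is unique (Huzurbazar, 1948; Foutz, 1977). The literature on multiple roots is therefore mainly about discarding roots that stay away from the truth; see Crowder (1986), Heyde and Morton (1998) and Small, Wang and Yang (2000). In high dimensions, Loh and Wainwright (2017) and Mei, Bai and Montanari (2018) proved uniqueness of stationary points for objective functions with restricted convexity or light-tailed derivatives. For penalized GEE, Blommaert, Hens and Beutels (2014) avoid the issue through convexity. Zhou and Zhang (2026) state their results for solutions that already have the oracle support and rate. To our knowledge, it has not been determined whether a high-dimensional GEE has only one consistent root.

We show that the answer depends on how the covariates vary over time. If they follow a first-order autoregression, uniqueness survives to nearly linear dimension. If they fan out over time, or are sufficiently smooth, it can fail just above dimension $\log^2n$. This is far inside the range $p=o(n^{1/3})$ of the existing theory. The failure needs no misspecified mean and no contaminated data, and it occurs whatever the true dependence within clusters may be.

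The reason is that a small change of a long coefficient vector can drive the fitted values of one ordinary cluster to an extreme. That cluster then contributes enough to the equations to sustain the change. The sensitivity of GEE to outlying clusters is known (Qu and Song, 2004); here the root itself creates the outlier. Our analysis also shows that the extra roots can be recognized from their fitted values.

Section 2 introduces the equations and the criterion that separates the two cases. Section 3 describes the penalized equations. Section 4 states the theorems, Section 5 gives examples, and Section 6 discusses their scope. Proofs are in the Supplementary Materials.

## 2. Generalized estimating equations

### 2.1 *Notation and preliminaries*

Cluster $i$ has a response $Y_i\in\mathbb R^m$ and an $m\times p$ covariate matrix $X_i$, with columns $x_{i1},\dots,x_{ip}$. The marginal model is $E(Y_i\mid X_i)=\mu(X_i\beta_0)$, where $\mu$ is the logistic or the exponential function, applied coordinatewise. We write $\|\cdot\|$ for the Euclidean and operator norms. A sequence of roots is *consistent* if its Euclidean distance to $\beta_0$ tends to zero in probability.

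For $\eta,y\in\mathbb R^m$, let $w_j=\dot\mu(\eta_j)^{1/2}$, and let $r_j=\{y_j-\mu(\eta_j)\}/w_j$ be the Pearson residuals. With working correlation $R$, the GEE is

$$
S_n(\beta)=n^{-1}\sum_{i=1}^nX_i^\top\psi(X_i\beta,Y_i)=0,\qquad \psi(\eta,y)=\operatorname{diag}(w)R^{-1}r. \tag{1}
$$

As in Wang, Zhou and Qu (2012), $R$ may be estimated from a preliminary fit and is then held fixed. Put

$$
W(\eta)=\operatorname{diag}(w)R^{-1}\operatorname{diag}(w),\qquad H=E\{X_i^\top W(X_i\beta_0)X_i\},
$$

where $R$ is treated as a constant in the expectation.

The exchangeable structure is $R=(1-\alpha)I+\alpha\mathbf 1\mathbf 1^\top$. With $\theta=\alpha/\{1+(m-1)\alpha\}$, it gives

$$
\psi(\eta,y)=\frac{y-\mu(\eta)}{1-\alpha}-F(\eta,y)\,\pi(\eta),\qquad
\pi(\eta)=\frac{w}{\mathbf 1^\top w},\qquad
F(\eta,y)=\frac{\theta\,(\mathbf 1^\top r)(\mathbf 1^\top w)}{1-\alpha}. \tag{2}
$$

### 2.2 *Roots with a diverging number of covariates*

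Suppose that each column $x_{il}$ has covariance $K$. Heuristically, the fitted linear predictor $\eta$ of a cluster solves

$$
\eta\approx\omega+\kappa K\psi(\eta,y),\qquad \kappa\asymp p/n, \tag{3}
$$

where $\omega$ is its prediction from the other clusters. Relations of this kind are familiar for convex M-estimators (El Karoui et al., 2013; Sur and Candès, 2019), where they have a single solution. For the GEE, $\psi$ grows exponentially, and (3) may have a second solution of size $\log(n/p)$.

To describe when it does, let $\pi^*$ minimize $\pi^\top K\pi$ over probability vectors, and define

$$
\gamma_0=\pi^{*\top}K\pi^*,\qquad \gamma_1=\max_j(K\pi^*)_j-\gamma_0 .
$$

By the Kuhn–Tucker conditions, $\pi^*$ is the only probability vector $\pi$ supported on the minimizers of $(K\pi)_j$, and $\min_j(K\pi^*)_j=\gamma_0$. Hence

$$
\gamma_1>0\iff K^{-1}\mathbf 1\text{ has a negative entry}.
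$$

In the language of potential theory, $\pi^*$ is the equilibrium measure of $K$, and $\gamma_1>0$ violates the maximum principle of Frostman (1935).

Fix a maximizer $k^*$ of $(K\pi^*)_j$. We call cluster $i$ *eligible* if $Y_{ik^*}\ge1$.

## 3. Penalized generalized estimating equations

Let $q_\lambda(t)=\min\{\lambda,(a\lambda-t)_+/(a-1)\}$, with $a>2$, be the derivative of the SCAD penalty (Fan and Li, 2001). We call $\beta$ a *solution* of the penalized GEE if

$$
S_{nl}(\beta)=q_\lambda(|\beta_l|)\operatorname{sign}(\beta_l)\ \text{ when }\beta_l\ne0,\qquad |S_{nl}(\beta)|\le\lambda\ \text{ when }\beta_l=0. \tag{4}
$$

This is the zero-crossing definition of Johnson, Lin and Zeng (2008), also used in Remark 2 of Wang, Zhou and Qu (2012). A solution *selects* covariate $l$ if $\beta_l\neq0$. We write $\mathcal A$ for the support of $\beta_0$ and call the other covariates noise covariates.

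## 4. Asymptotic theory for the roots of high-dimensional GEE

Write $\ell_n=\log(n/p)$. Each theorem uses some of the following conditions.

(A1) The clusters are independent and identically distributed, $m$ is fixed, and $\|\beta_0\|$ is bounded. Given $X_i$, the $Y_{ij}$ are marginally Bernoulli with the logit link or marginally Poisson with the log link.

(A2) The columns of $X_i$ are independent and uniformly sub-Gaussian, and $E(X_i^\top X_i)\succeq cI$ for some $c>0$. All but a bounded number of columns have mean zero and a fixed positive definite covariance $K$.

(A3) With probability tending to one, $R$ lies in a compact set $\mathcal R$ of positive definite correlation matrices.

(A4) The matrices in $\mathcal R$ are exchangeable with $0<\alpha<1$, and $K$ has nonnegative entries.

(A5) $\ell_n/\sqrt{\log n}\to\infty$.

(A6) $|\mathcal A|$ is bounded, the nonzero coefficients are bounded away from zero, and $x_{il}\sim N(0,K)$ for $l\notin\mathcal A$.

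(A7) $\sqrt n\le p\le n^{C}$ and $\lambda=n^{-\zeta}$, for constants $C$ and $0<\zeta<1/2$. Also $\lambda_{\min}(H)\ge1/(a-1)+c$ on $\mathcal R$, for some $c>0$.

*Remark 1.* Nothing is assumed about the joint law of the responses within a cluster. Condition (A2) permits bounded covariates, an intercept and a time trend. Condition (A5) holds whenever $p\le n^{1-\epsilon}$. The curvature condition in (A7) holds if $a$ is large enough, and it excludes multiplicity caused by the penalty itself.

Call $T_n$ *admissible* if $\sqrt{\log n}\ll T_n\ll\ell_n$. For the penalized equations, replace $\ell_n$ here by $\log n$. Cluster $i$ is *extreme* at $\beta$ if $\|X_i\beta\|_\infty>T_n$. When $\gamma_1>0$, put

$$
d_n=\frac{2\sqrt{\gamma_0}}{\gamma_1}\,\frac{\log(n/p)}{\sqrt p}.
$$

**Theorem 1.** *Assume (A1)–(A3) and (A5).*

*(1) With probability tending to one, (1) has a root $\beta^*$ with $\max_i\|X_i\beta^*\|\le C\sqrt{\log n}$, and $\|\beta^*-\beta_0\|=O_p(\sqrt{p/n})$. For any admissible $T_n$, it is the only root without extreme clusters in a ball of fixed radius about $\beta_0$.*

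*Let $\rho_n$ be the distance from $\beta^*$ to the set of all other roots, and assume also (A4).*

*(2) If all entries of $K^{-1}\mathbf 1$ are positive, or if $p=O(\log^2n)$, then $P(\rho_n>c)\to1$ for some $c>0$.*

*(3) If $K^{-1}\mathbf 1$ has a negative entry and $p/\log^2n\to\infty$, then $\rho_n/d_n\to1$ in probability. Moreover, let $1\le j_n\le\sqrt{n/p}$ and $j_nd_n\to0$. For a suitable admissible $T_n$, the following holds with probability tending to one. Every set $D$ of at most $j_n$ eligible clusters is the set of extreme clusters of a root $\beta_D$, and uniformly in $D$,*

$$
\|\beta_D-\beta^*\|=\{1+o(1)\}\sqrt{|D|}\,d_n .
$$

A positive fraction of the clusters is eligible, so part (3) gives at least $\binom{cn}{j_n}$ consistent roots. With $j_n\to\infty$ this exceeds every power of $n$. For $p=n^b$ with $0<b<1$, it can be taken to be at least $\exp(n^c)$. Requiring the optimal rate of convergence only postpones the problem.

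**Corollary 1.** *Assume (A1)–(A5), and let $K^{-1}\mathbf 1$ have a negative entry. If $p=o(\sqrt n\log n)$, every $\sqrt{p/n}$-consistent root equals $\beta^*$ with probability tending to one. If $p\ge c\sqrt n\log n$, then with probability tending to one at least $c'n$ roots lie within $O_p(\sqrt{p/n})$ of $\beta_0$.*

The choice among consistent roots matters for inference. Let $Z_l(\beta)=\beta_l/(H_n^{-1}M_nH_n^{-1})_{ll}^{1/2}$ be the sandwich Wald statistic. Here $H_n=\sum_iX_i^\top W(X_i\beta)X_i$ and $M_n=\sum_iX_i^\top\psi_i\psi_i^\top X_i$, with $\psi_i=\psi(X_i\beta,Y_i)$.

**Theorem 2.** *Assume (A1)–(A4) and (A6). Let $K^{-1}\mathbf 1$ have a negative entry, and let $\log^2n\ll p\le n^{1/2-\epsilon}$. For any noise covariate $l$ and any real $z_0$, there is a consistent sequence of roots $\hat\beta$ such that $Z_l(\hat\beta)\to z_0$ in probability.*

For the penalized equations, let $\beta^\circ$ be the oracle estimator. It is the root of Theorem 1(1) for the covariates in $\mathcal A$, extended by zeros. Fix $\nu<1$ and any sequence $\epsilon_n\to0$. Call a solution *sparse and local* if it has at most $n^\nu$ nonzero entries and lies within $\epsilon_n$ of $\beta_0$.

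**Theorem 3.** *Assume (A1)–(A3), (A6) and (A7). The following hold with probability tending to one.*

*(1) $\beta^\circ$ solves (4). For any admissible $T_n$, every other sparse and local solution has an extreme cluster.*

*(2) If (A4) holds and all entries of $K^{-1}\mathbf 1$ are positive, there is no sparse and local solution other than $\beta^\circ$.*

*(3) If (A4) holds and $K^{-1}\mathbf 1$ has a negative entry, each eligible cluster yields a different solution of (4). Each of these lies within $n^{-\zeta/2+o(1)}$ of $\beta_0$ and selects $n^{\zeta+o(1)}$ noise covariates. If $p=O(n)$, every noise covariate has a positive coefficient in one of these solutions and a negative coefficient in another.*

*Remark 2.* Part (2) gives the oracle property to every sparse consistent solution, even when $p$ is much larger than $n$. Part (3) does not contradict Wang, Zhou and Qu (2012), whose theorem asserts existence. It shows that an estimator can solve the penalized equations exactly, be sparse and consistent, and still select a wrong model.

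The last result treats other working correlations. Recall that row $k$ of a matrix $Q$ is strictly dominant if $Q_{kk}>\sum_{j\ne k}|Q_{kj}|$.

**Theorem 4.** *Assume (A1)–(A3), with binary responses.*

*(1) Suppose that every row of $K^{-1}$ is strictly dominant. Then, whatever the working correlation, the conclusion of Theorem 1(2) holds under (A5), and that of Theorem 3(2) holds under (A6) and (A7).*

*(2) Assume (A5) and $p/\log^2n\to\infty$. Suppose that each of the $2^m$ response patterns has probability bounded away from zero. If some row of $K^{-1}$ satisfies the reverse strict inequality, there are fixed working correlations arbitrarily close to $I$ for which $\rho_n=O_p(\ell_n/\sqrt p)$. The same bound holds for every fixed positive AR-1 working correlation if $m\ge3$, $K$ is Toeplitz and $2K_{12}>K_{11}+K_{13}$.*

## 5. Examples

*Example 1.* Let $K$ be the identity, or an AR-1 or exchangeable matrix with a nonnegative parameter. Then $K^{-1}\mathbf 1$ is positive and every row of $K^{-1}$ is strictly dominant. All the uniqueness statements apply.

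*Example 2.* Let $m=2$ and $K_{12}>K_{11}$. The regression of a covariate at follow-up on its baseline value then has slope above one, as it does for a baseline measurement multiplied by time and observed with small error. Here $\pi^*=(1,0)^\top$ and

$$
d_n=\frac{2\sqrt{K_{11}}}{K_{12}-K_{11}}\,\frac{\log(n/p)}{\sqrt p}.
$$

*Example 3.* Let $m=3$, and let the covariates be stationary with unit variance and nonnegative autocorrelations $\varrho_1,\varrho_2$. The middle entry of $K^{-1}\mathbf 1$ is negative exactly when $2\varrho_1>1+\varrho_2$. In that case $\gamma_0=(1+\varrho_2)/2$ and $\gamma_1=\varrho_1-\gamma_0$. The inequality holds for a nonconstant mean-square differentiable process observed at sufficiently close, equally spaced times, since then $1-\varrho_2\approx4(1-\varrho_1)$.

## 6. Discussions

In high dimensions, consistency does not always identify a GEE estimator. Theorems 1(1) and 3(1) give a remedy: require also that no fitted linear predictor exceed an admissible bound $T_n$. The bound can be checked after fitting.

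Our results describe the set of solutions, and we do not claim that Fisher scoring converges to the extra roots. They are asymptotic, and the constant in $d_n$ can be large. We have not treated the boundary case in which $K^{-1}\mathbf 1$ is nonnegative with a zero entry, or the unpenalized equations with $p$ proportional to $n$. Nor have we treated working correlations that are re-estimated at each candidate root.

## Supplementary Materials

The constants $c,C>0$ may change from line to line. The bounds below hold on events of probability tending to one, uniformly over $R\in\mathcal R$, so $R$ may depend on the data. On these events the $o(1)$ terms are deterministic, and we may argue along sequences of realizations. We use the standard Bernstein, covering and sub-Gaussian matrix bounds in Vershynin (2018, Chapters 2 and 4).

### S.1 *Truncated equations*

Let $T=T_n$ be admissible. Let $\chi:\mathbb R^m\to[0,1]$ be smooth, equal to one on $[-1,1]^m$ and zero outside $[-2,2]^m$. Define

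$$
\tilde\psi(\eta,y)=\chi(\eta/T)\,\psi(\eta,y\wedge e^T).
$$

This function and its first two derivatives in $\eta$ are bounded by $e^{CT}$. Let $\tilde S$ be (1) with $\tilde\psi$ in place of $\psi$, and put

$$
\bar S=E\tilde S,\qquad \xi=\tilde S-\bar S,\qquad h=E\operatorname{tr}\{KW(X_i\beta_0)\}.
$$

Since $P(Y_{ij}>e^T)\le Ce^{-cT^2}$, we may assume that all $Y_{ij}\le e^T$. If $B$ is the set of extreme clusters at $\beta$, then

$$
S_n(\beta)=\tilde S(\beta)+X_B^\top v/n,\qquad v_i=\{1-\chi(X_i\beta/T)\}\,\psi(X_i\beta,Y_i). \tag{5}
$$

Here $X_B$ stacks the $X_i$ with $i\in B$. We write $X_{B,J}$ for its columns in $J$, and $K_B=I_{|B|}\otimes K$.

Take $N=p$ in the unpenalized case and $N\asymp n^\nu$ in the penalized case. Let $\|x\|_{(N)}$ be the Euclidean norm of the $N$ entries of $x$ that are largest in absolute value. Put $\delta=e^{CT}\sqrt{N/n}$, which tends to zero.

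**Lemma 1.** *(a) The number $h$ and the eigenvalues of $H$ lie in $[c,C]$, and $\|H-hI\|_F\le C$. Also $\bar S(\beta_0)=O(n^{-1})$, and for $\|\beta-\beta_0\|\le1$,*

$$
\nabla\bar S(\beta)=-H+O(\|\beta-\beta_0\|+n^{-1}).
$$

*Under (A6), $\bar S_l(\beta)=-b(\beta)\beta_l$ for all $l\notin\mathcal A$, where $b(\beta)=h+O(\|\beta-\beta_0\|+n^{-1})$.*

*(b) We have $\|\xi(\beta_0)\|_\infty\le e^{CT}n^{-1/2}$. If $\beta-\beta_0$ and $\beta'-\beta_0$ have norm at most one and at most $N$ nonzero entries, then*

$$
\|\xi(\beta)-\xi(\beta')\|_{(N)}\le\delta\|\beta-\beta'\|.
$$

*(c) For all nonempty $B$ and all $J$,*

$$
\|X_{B,J}\|^2\le C(|B|+|J|)\log n,\qquad \|X_B\|^2\le C(p+|B|\log n),\qquad \|X_B(H-hI)\|^2\le C|B|\log n .
$$

*If $|B|\log n\le p$, then $\|X_BX_B^\top/p-K_B\|\le C(|B|\log n/p)^{1/2}$.*

*Proof.* (a) The eigenvalues of $W(\eta)$ lie between $ce^{-C\|\eta\|}$ and $Ce^{C\|\eta\|}$, and $X_iu$ is uniformly sub-Gaussian for bounded $\|u\|$. The bounds on $h$ and $H$ follow from (A2) and the Cauchy–Schwarz inequality.

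Fix time indices $j,k$. For centered columns $l\le l'$ with covariance $K$, the variables $(x_{il})_j(x_{il'})_k-K_{jk}1\{l=l'\}$ are orthogonal and have bounded variances. Bessel's inequality, applied to $W_{jk}(X_i\beta_0)$, bounds the Frobenius norm of the corresponding block of $H-hI$. There are only boundedly many other rows and columns.

The function $\psi$ and its first two derivatives are bounded by $C(1+\|y\|)e^{C\|\eta\|}$. Truncation acts on an event of probability at most $Ce^{-cT^2}$. At $\beta_0$ we have $E(\psi\mid X_i)=0$ and $E(\nabla_\eta\psi\mid X_i)=-W$. Hölder's inequality now gives the expansion.

Under (A6), $E(\tilde\psi\mid X_i)$ depends on a noise column only through $X_i\beta$, because $\psi$ is affine in $y$. Gaussian integration by parts gives the last claim, with $b(\beta)=-E\operatorname{tr}(K\nabla_\eta\tilde\psi)$.

(b) The first bound follows from Bernstein's inequality. The second uses uniform convergence of the Jacobian, as in Mei, Bai and Montanari (2018). For unit vectors $u,u'$, the quantity $u^\top\nabla\xi(\beta)u'$ is an average of centered independent variables with sub-exponential norm at most $e^{CT}$. Restrict $u$, $u'$ and $\beta-\beta_0$ to have at most $2N$ nonzero entries. A net of mesh $n^{-C}$ for $(u,u',\beta,R)$ then has log-cardinality $O(N\log n)$, and all Lipschitz constants are polynomial in $n$. Bernstein's inequality gives the uniform bound $e^{CT}(N\log n/n)^{1/2}$. Integrate it along the segment from $\beta'$ to $\beta$.

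(c) For a fixed matrix $M$, the variable $\|X_iM\|_F^2$ has sub-exponential norm at most $C\|M\|_F^2$. Since $H-hI$ is linear in $R^{-1}$, this gives the third bound. The others are the usual norm and covariance bounds for independent sub-Gaussian columns, with a union bound over $B$ and $J$. ∎

By (a) and (b), $-\tilde S$ is strongly monotone on a ball $\mathcal B$ of small fixed radius about $\beta_0$:

$$
-(\beta-\beta')^\top\{\tilde S(\beta)-\tilde S(\beta')\}\ge c\|\beta-\beta'\|^2. \tag{6}
$$

In the penalized case, (6) holds on each coordinate subspace of dimension at most $N$ that contains $\beta_0$. By (A7) we may there take $c>1/(a-1)$.

In the unpenalized case, (6) and Brouwer's theorem show that $\tilde S(\beta)+g=0$ has a unique solution in $\mathcal B$ for every small $g$. This solution is Lipschitz in $g$. Let $\beta^*$ be the solution for $g=0$, so that $\|\beta^*-\beta_0\|\le C\|\tilde S(\beta_0)\|\le C\delta$.

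*Proof of Theorem 1(1).* With probability tending to one, $\tilde S(\beta_0)=S_n(\beta_0)$. This vector is linear in $R^{-1}$ and has mean square norm $O(p/n)$ for fixed $R$. That gives the rate.

Deleting cluster $i$ changes $\tilde S$ by at most $e^{CT}\sqrt p/n$ and preserves (6). Let $\beta^{(i)}$ be the unique root in $\mathcal B$ after deletion, or $\beta_0$ if there is no unique root. Then $\|X_i(\beta^*-\beta^{(i)})\|\le e^{CT}p/n=o(1)$.

For fixed $R$, the vector $\beta^{(i)}$ is bounded and independent of $X_i$. Take a union bound over $i$ and over a net of $\mathcal R$ with mesh $n^{-C}$. Since $\beta^*$ is Lipschitz in $R$ with a polynomial constant, we get $\max_i\|X_i\beta^*\|\le C\sqrt{\log n}$. By (5), $\beta^*$ is a root of $S_n$. Any root in $\mathcal B$ without extreme clusters solves $\tilde S=0$, and so equals $\beta^*$. ∎

The next lemma makes (3) precise. Put $\kappa=p/(nh)$.

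**Lemma 2.** *In the unpenalized case, let $\beta\in\mathcal B$ solve $\tilde S(\beta)+X_B^\top v/n=0$, where $|B|\log n\le p/2$. Put $u=\beta-\beta^*$ and $\varepsilon=\|u\|+\delta+(|B|\log n/p)^{1/2}$. Then*

$$
u=\frac{X_B^\top v}{nh}+O\!\left(\frac{\varepsilon\kappa\|v\|}{\sqrt p}\right),\qquad X_Bu=\kappa K_Bv+O(\varepsilon\kappa\|v\|),
$$

*and $\|X_iu\|=O(\varepsilon\kappa\|v\|)$ for every $i\notin B$.*

*Proof.* By (6), $\|u\|\le C\kappa\|v\|/\sqrt p$. Lemma 1(a,b) gives $Hu=X_B^\top v/n+O(\varepsilon\|u\|)$. Substitute $H^{-1}=h^{-1}I-h^{-1}H^{-1}(H-hI)$ and use Lemma 1(c) to obtain the first formula. Multiplying by $X_B$ gives the second. For the last claim, add $i$ to $B$ with $v_i=0$. ∎

### S.2 *The equation of one cluster*

We use the following observation twice. Suppose that $\pi=w/\mathbf 1^\top w$ and $\log w_j=-t\{(K\pi)_j+o(1)\}/2$, where $t\to\infty$. Every limit point of $\pi$ is then supported on the minimizers of $(K\pi)_j$. Therefore

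$$
\pi\to\pi^*,\qquad \frac{\max_jw_j}{\min_jw_j}=\exp[\{\gamma_1+o(1)\}t/2]. \tag{7}
$$

**Lemma 3.** *Assume (A4), and let $\ell\gg T$. Consider sequences with $0\le\kappa'\le Ce^{-\ell}$, $0\le y_j\le e^T$, $\|\eta\|\to\infty$ and*

$$
\eta=\kappa'K\psi(\eta,y)+o(\|\eta\|). \tag{8}
$$

*Then $K^{-1}\mathbf 1$ has an entry that is not positive. Moreover $\eta=-t\{K\pi^*+o(1)\}$, with $\{\gamma_1+o(1)\}|t|\ge\{2+o(1)\}\ell$.*

*Proof.* We first show that $\max_j\eta_j\to-\infty$ in the Poisson case. Let $f=\kappa'\{\psi-y/(1-\alpha)\}$. Then $\eta=Kf+o(\|\eta\|)$, so $f^\top\eta\ge c\|\eta\|^2$. With $V=\sum_ky_k/w_k\ge0$,

$$
f_j=-\frac{\kappa'}{1-\alpha}\,w_j\,(w_j-\theta\mathbf 1^\top w+\theta V).
$$

Since $c\le\theta\le(1-c)/m$, we have

$$
\mathbf 1^\top f\le-c\kappa'\|w\|(\|w\|+V),\qquad |f_j|\le C|\mathbf 1^\top f|\,w_j/\|w\|.
$$

As $xe^{-x/2}$ is bounded for $x\ge0$, it follows that $f^\top\eta=\{\max_j\eta_j+O(1)\}\mathbf 1^\top f$. Hence $\max_j\eta_j\le-c\|\eta\|$.

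In both models we now have $w_j\asymp e^{-|\eta_j|/2}$ and $|y_j-\mu(\eta_j)|\le e^T$. Put $t=\kappa'F(\eta,y)$. By (2) and (8), $\eta=-tK\pi(\eta)+o(\|\eta\|)$, so $|t|\asymp\|\eta\|$. Because $K\pi(\eta)\ge0$, statement (7) applies with $|t|$ in place of $t$. Finally,

$$
|t|\le Ce^{T-\ell}\,\max_jw_j/\min_jw_j .
$$

With (7), this gives the lower bound on $|t|$. If $K^{-1}\mathbf 1$ were positive, $\pi^*$ would be positive too. The last ratio would then be bounded, forcing $t\to0$, a contradiction. ∎

**Lemma 4.** *Assume (A4) and $\gamma_1>0$. Let $\ell\gg T$, and let $D$ be a set of eligible clusters. For each $i\in D$, take parameters $\sigma_i\in[0,1]$, a probability vector $\pi_i$, and a vector $z_i$ with $\|z_i\|_\infty\le e^T/(1-\alpha)$. Let $F_i>0$ and $\eta_i$ be continuous functions of all the parameters. Suppose that, uniformly,*

$$
\log F_i=\{1+o(1)\}\ell,\qquad \eta_i=-t_i\{K\pi_i+o(1)\}+O(T),\qquad t_i\ge0 .
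$$

*Suppose also that $t_i\le\ell/\gamma_1$ when $\sigma_i=0$, and $t_i\ge3\ell/\gamma_1$ when $\sigma_i=1$. Then some parameter value satisfies, for all $i\in D$,*

$$
z_i-F_i\pi_i=\psi(\eta_i,Y_i),\qquad \pi_i=\pi^*+o(1),\qquad t_i=\{2+o(1)\}\ell/\gamma_1 .
$$

*Proof.* Write $\hat F_i=F(\eta_i,Y_i)$. Consider the map

$$
\sigma_i\mapsto\sigma_i+F_i-\hat F_i,\qquad \pi_i\mapsto\pi(\eta_i),\qquad z_i\mapsto\{Y_i-\mu(\eta_i)\}/(1-\alpha),
$$

followed by projection onto the parameter set. By Brouwer's theorem it has a fixed point. We examine that point along subsequences.

If $t_i=O(T)$, then $|\hat F_i|\le e^{O(T)}<F_i$. If $t_i/T\to\infty$, then (7) applies. All entries of $\eta_i$ tend to $-\infty$, so the projection does not alter $z_i$. Moreover $\mathbf 1^\top r=\sum_kY_{ik}/w_k+o(1)$, with $Y_{ik^*}\ge1$ and $0\le Y_{ik}\le e^T$. Hence

$$
\log\hat F_i=\{\gamma_1+o(1)\}t_i/2 .
$$

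Thus $\hat F_i<F_i$ if $\sigma_i=0$, and $\hat F_i>F_i$ if $\sigma_i=1$. Neither is possible at a fixed point. So $\sigma_i$ is interior and $\hat F_i=F_i$. The conclusions follow from (2). ∎

### S.3 *Proofs for the unpenalized equations*

*Proof of Theorem 1(2) and of the lower bound in (3).* Suppose that, along a subsequence, there are roots $\beta\ne\beta^*$ with $u=\beta-\beta^*\to0$. By part (1), the set $B$ of extreme clusters is nonempty. Lemma 1(c) gives

$$
|B|T^2/4\le\|X_Bu\|^2\le C(p+|B|\log n)\|u\|^2,
$$

so $|B|\log n=o(p)$. By (5) and Lemma 2, $X_B\beta=\kappa K_Bv+o(\|X_B\beta\|)$. Hence (8) holds for at least one $i\in B$, with $\eta=X_i\beta$, $\kappa'\le\kappa$ and $\ell=\ell_n$.

If $K^{-1}\mathbf 1$ is positive, this contradicts Lemma 3. In general, $X_iX_i^\top=p\{K+o(1)\}$ and Lemma 3 give

$$
\|u\|^2\ge(X_iu)^\top(X_iX_i^\top)^{-1}X_iu=\{1+o(1)\}\,t^2\gamma_0/p .
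$$

If $p=O(\log^2n)$, the right side is bounded away from zero, which is again a contradiction. This proves (2). If $\gamma_1>0$, the display gives $\|u\|\ge\{1-o(1)\}d_n$. ∎

*Proof of existence in Theorem 1(3).* Choose an admissible $T\gg j_n\ell_n^2/\sqrt p$, which is possible because $j_nd_n\to0$. For parameters as in Lemma 4, put

$$
t_i=(1+2\sigma_i)\ell_n/\gamma_1,\qquad F_i=t_i/\kappa,\qquad v_i=z_i-F_i\pi_i .
$$

Then $\|X_D^\top v/n\|\le C\sqrt{j_n}\,d_n\to0$. So $\tilde S(\beta)+X_D^\top v/n=0$ has a solution in $\mathcal B$ that is continuous in the parameters. In Lemma 2,

$$
\varepsilon\kappa\|v\|\le C\big(j_n\ell_n^2/\sqrt p+\delta\sqrt{j_n}\,\ell_n\big)=o(T),
$$

where we used $j_n\le\sqrt{n/p}$. Hence $X_i\beta=-t_iK\pi_i+o(T)$ for $i\in D$, and no other cluster is extreme.

Lemma 4 provides parameters with $v_i=\psi(X_i\beta,Y_i)$ for all $i\in D$. For these clusters $\chi(X_i\beta/T)=0$, so (5) shows that $S_n(\beta)=0$. By Lemmas 1(c) and 2,

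$$
\|\beta-\beta^*\|^2=\{1+o(1)\}\sum_{i\in D}t_i^2\gamma_0/p=\{1+o(1)\}|D|d_n^2 .
$$

A cluster is eligible with probability at least $cE\exp(-\|X_i\beta_0\|)\ge c'$. Taking $|D|=1$ therefore gives the upper bound on $\rho_n$. ∎

Corollary 1 follows by comparing $d_n$ with $\sqrt{p/n}$, passing to subsequences if necessary.

*Proof of Theorem 2.* Choose a fixed $j$ and numbers $s_1,\dots,s_j$ with $\sum s_i/(\sum s_i^2)^{1/2}=z_0$. Eligibility is independent of the Gaussian vector $x_{il}$. We can therefore choose a set $D$ of eligible clusters, relabelled $1,\dots,j$, with $x_{il}=-s_i\mathbf 1+o_p(1)$.

Let $\hat\beta=\beta_D$ and $g^{(i)}=X_i^\top v_i/n$. Put $c_n=2h\ell_n/(\gamma_1p)$, so that $c_n\ge n^{-1/2+\epsilon}$ for large $n$. By construction,

$$
g_l^{(i)}=c_n\{s_i+o_p(1)\},\qquad \|g^{(i)}\|=O(d_n).
$$

Lemma 1(b) gives $|\xi_l(\hat\beta)|\le n^{-1/2+o(1)}=o(c_n)$. The $l$th equation reads $b(\hat\beta)\hat\beta_l=\xi_l(\hat\beta)+\sum_ig_l^{(i)}$. Hence

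$$
\hat\beta_l=(c_n/h)\Big\{\sum_is_i+o_p(1)\Big\}.
$$

Let $\bar H(\beta)=E\{\chi(X_i\beta/T)X_i^\top W(X_i\beta)X_i\}$. The covering argument of Lemma 1(b) gives $H_n/n=\bar H(\hat\beta)+O(\delta)$; the clusters in $D$ have bounded $W$ and contribute only $O(p/n)$. Also $\bar H(\hat\beta)=H+o(1)$. If $e_l$ is the $l$th unit vector, Gaussian integration by parts gives $\bar H(\hat\beta)e_l=\{h+o(1)\}e_l+O(|\hat\beta_l|)$. Consequently

$$
\hat e:=nH_n^{-1}e_l=\{h^{-1}+o(1)\}e_l+O_p(c_n+\delta).
$$

The sandwich variance is $\sum_i(\hat e^\top X_i^\top\psi_i/n)^2$. Since $(c_n+\delta)d_n=o(c_n)$, a cluster $i\in D$ contributes $(c_n/h)^2\{s_i^2+o_p(1)\}$. The other clusters are not extreme, and together they contribute at most $e^{CT}/n=o(c_n^2)$. Thus $Z_l(\hat\beta)\to z_0$. ∎

### S.4 *Proofs for the penalized equations*

Shrink $\mathcal B$ so that $|\beta_l|>a\lambda$ on it for $l\in\mathcal A$. Let $\beta\in\mathcal B$ have at most $N$ nonzero entries. Separate the $N$ largest entries of $\xi(\beta)-\xi(\beta_0)$ from the rest. By Lemma 1(b),

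$$
\xi(\beta)=\xi'+\xi'',\qquad \|\xi'\|_\infty\le n^{-c}\lambda,\qquad \|\xi''\|\le\delta\|\beta-\beta_0\|, \tag{9}
$$

where $\xi''$ has at most $N$ nonzero entries and $\delta\le n^{-c}$.

Suppose that $\beta$ solves (4) with $\tilde S+g$ in place of $S_n$. By Lemma 1(a), its noise coordinates $u=\beta_{\mathcal A^c}$ satisfy

$$
u_l=\mathcal T_b\{g_l+\xi_l(\beta)\},\qquad b=b(\beta). \tag{10}
$$

Here $\mathcal T_b$ is the SCAD thresholding function with curvature $b$. Since $h$ is an eigenvalue of $H$, condition (A7) gives $b\ge1/(a-1)+c$. Thus $\mathcal T_b$ is odd and continuous, vanishes on $[-\lambda,\lambda]$, and has slopes in $[c,C]$ elsewhere. The equations indexed by $\mathcal A$ are unpenalized, and they give

$$
\|\beta-\beta_0\|\le C(\|u\|+\|g_{\mathcal A}\|+n^{-c}\lambda). \tag{11}
$$

**Lemma 5.** *In this setting let $g=X_B^\top v/n$, with $v\ne0$. Put $\tau=(v^\top K_Bv)^{1/2}/n$, $\Lambda=\max(\lambda,\tau)$, and*

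$$
k=\#\{l\notin\mathcal A:|g_l|>\lambda+\Lambda/\log^2n\},\qquad G=\tau^{-1}\sum_{l\notin\mathcal A}g_l\mathcal T_b(g_l).
$$

*Then $k\le2N$, and uniformly in $B$, $v$ and $\beta$:*

*(a) $u$ has at most $C(k+|B|\log n)$ nonzero entries, and $\|\beta-\beta_0\|\le n^{o(1)}\Lambda(k+|B|)^{1/2}$;*

*(b) $n^{-o(1)}\Lambda k\le G\le n^{o(1)}\tau(k+|B|)$;*

*(c) $X_B\beta=GK_Bv/(n\tau)+O\{n^{-c}\Lambda(k+|B|)+(|B|\log n)^{1/2}\}$.*

*Proof.* First fix $B$ and the direction $\hat v=v/(n\tau)$. The variables $g_l/\tau$, $l\notin\mathcal A$, are independent standard normal. They are also independent of the Gaussian vectors $X_{B,l}-(g_l/\tau)K_B\hat v$.

Let $M(x)$ count the $l\notin\mathcal A$ with $|g_l|>\tau x$, and let $\bar M(x)$ be its expectation. Put $u_l^0=\mathcal T_b(g_l)$ for $l\notin\mathcal A$. Binomial and conditional Gaussian tail bounds give

$$
\tfrac12\bar M(x)-C|B|\log n\le M(x)\le2\bar M(x)+C|B|\log n, \tag{12}
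$$

$$
\|X_{B,\mathcal A^c}u^0-GK_B\hat v\|\le C(|B|\log n)^{1/2}\|u^0\|+\tau/n. \tag{13}
$$

The failure probability is at most $n^{-C'|B|}$, where $C'$ can be made large by increasing $C$. Take a union bound over $B$ and over polynomially fine nets for $\hat v$, $b$, $x$ and $\lambda/\tau$. Only polynomial ranges of the last two matter, since beyond them $M(x)$ and $u^0$ vanish. The vector $u^0/\tau$ is Lipschitz in these parameters with a polynomial constant, and $M$ is monotone. So (12) and (13) hold for all parameter values simultaneously.

Among the noise coordinates, define

$$
J_1=\{l:|g_l|>\lambda-\lambda/\log^2n\},\qquad J_2=\{l:|\xi_l''|>\lambda/(2\log^2n)\}.
$$

If $\lambda/\tau\le\log n$, the normal tail probabilities defining $J_1$ and $k$ have bounded ratio. Otherwise the expected size of $J_1$ is below one. In both cases (12) gives $|J_1|\le C(k+|B|\log n)$.

By (9) and (10), both $u$ and $u^0$ are supported on $J_1\cup J_2$, and

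$$
\|u-u^0\|\le Cn^{-c}\big(\lambda|J_1|^{1/2}+\|\beta-\beta_0\|\big).
$$

Lemma 1(c) gives $\|u^0\|+\|g_{\mathcal A}\|\le n^{o(1)}\tau(k+|B|)^{1/2}$. With (11), this proves the norm bound in (a). It also gives

$$
\|u-u^0\|\le n^{-c}\Lambda(k+|B|)^{1/2}. \tag{14}
$$

If $\tau\le\lambda$, then (9) and the norm bound give $|J_2|=o(k+|B|)$. If $\tau>\lambda$, then (12) gives $p\le C(k+|B|\log n)$. In either case $|J_1\cup J_2|\le C(k+|B|\log n)$, which completes (a).

A coordinate counted by $k$ lies in the support of $u$ or of $\xi''$, so $k\le2N$. Each such coordinate contributes at least $c\Lambda/\log^4n$ to $G$. Also $G\le C\|g_{J_1}\|^2/\tau$. These facts and Lemma 1(c) prove (b).

For (c), write

$$
X_B\beta=X_{B,\mathcal A}\beta_{\mathcal A}+X_{B,\mathcal A^c}u^0+X_{B,\mathcal A^c}(u-u^0).
$$

Apply Lemma 1(c), (13) and (14), using $\|u^0\|\le1+\|u-u^0\|$. ∎

*Proof of Theorem 3(1).* We have $\|\beta^\circ-\beta_0\|\le n^{-1/2+o(1)}$. By (9), $|S_{nl}(\beta^\circ)|<\lambda$ for $l\notin\mathcal A$, so $\beta^\circ$ is a solution.

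A sparse and local solution without extreme clusters satisfies (10) with $g=0$. Then $\|u\|\le C\delta\|\beta-\beta_0\|$, and (11) gives $\|\beta-\beta_0\|=o(\lambda)$. Hence $\|\xi(\beta)\|_\infty<\lambda$ and $u=0$. By (6), $\beta=\beta^\circ$. ∎

*Proof of Theorem 3(2).* Choose an admissible $T\gg\epsilon_n\log n$. Let $\beta$ be a sparse and local solution, with $B$ and $v$ as in (5). If $v=0$, the preceding argument gives $\beta=\beta^\circ$. Otherwise Lemmas 1(c) and 5(a) give

$$
|B|T^2/4\le\|X_B(\beta-\beta_0)\|^2\le C\epsilon_n^2(k+|B|\log n)\log n .
$$

This forces $k\ge|B|$. Lemma 5(b,c) then yields

$$
X_B\beta=\kappa'K_Bv+o(\|X_B\beta\|),\qquad \kappa'=G/(n\tau)\le n^{o(1)}N/n .
$$

So some cluster in $B$ satisfies (8) with $\ell=c\log n$. This contradicts Lemma 3. ∎

*Proof of Theorem 3(3).* Take $N\asymp\sqrt n$ and $\zeta<\zeta'<\min(2\zeta,1/2)$. Define $x_0$ by $\bar M(x_0)=n^{\zeta'}$, so that $x_0\asymp\sqrt{\log n}$. For an eligible cluster $i$, let

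$$
J_0=\mathcal A\cup\{l:\|K^{-1/2}x_{il}\|>x_0(1-1/\log n)\}.
$$

Chi-square and binomial tail bounds give $|J_0|\le n^{\zeta'+o(1)}$, simultaneously in $i$.

For parameters $(\sigma,\pi,z)$ as in Lemma 4, put

$$
\tau_\sigma=(1-\sigma)\frac{\lambda}{\log n}+\sigma\frac{\lambda}{x_0},\qquad F_i=\frac{n\tau_\sigma}{(\pi^\top K\pi)^{1/2}},\qquad v=z-F_i\pi,\qquad g=X_i^\top v/n .
$$

Then $\tau=\tau_\sigma\{1+O(n^{-c})\}$ and $\|g\|_\infty\le C\lambda$.

We first solve (4) for $\tilde S+g$ on the coordinates in $J_0$. By (6) and (A7), this is a strongly monotone variational inequality on $\mathcal B$. It has a unique solution $\beta$, which is Lipschitz in $g_{J_0}$ and equals $\beta^\circ$ at $g=0$. Hence $\|\beta-\beta_0\|\le\lambda n^{\zeta'/2+o(1)}\to0$, and the solution is interior.

Since $\delta=n^{-1/4+o(1)}$ and $\zeta'<1/2$, bound (9) gives $\|\xi(\beta)\|_\infty\le n^{-c}\lambda$. Outside $J_0$ we have $|g_l|\le\lambda\{1-1/(2\log n)\}$. So $\beta$ solves (4) for $\tilde S+g$ in all $p$ coordinates.

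Apply Lemma 5 with $B=\{i\}$, and then with a second cluster $i'$ added and $v_{i'}=0$. Writing $t=G/(\pi^\top K\pi)^{1/2}$, we get

$$
X_i\beta=-t\{K\pi+o(1)\}+O(\sqrt{\log n}),\qquad \|X_{i'}\beta\|=O(n^{-c}G+\sqrt{\log n}).
$$

At $\sigma=0$ all $|g_l|<\lambda$, so $G=0$. At $\sigma=1$, bound (12) gives $k\ge cn^{\zeta'}$, so $G\ge n^{\zeta'-\zeta-o(1)}$. Lemma 4 therefore applies with $\ell=\log(n\lambda)$. It yields parameters with $v=\psi(X_i\beta,Y_i)$, $\pi=\pi^*+o(1)$ and $G\asymp\log n$.

For these parameters, $i$ is the only extreme cluster and $\chi(X_i\beta/T)=0$. By (5), $\beta$ solves the original equations (4). Different clusters give different solutions.

Lemma 5(a,b) shows that $\beta$ selects at most $n^{\zeta+o(1)}$ noise covariates and that $\|\beta-\beta_0\|\le n^{-\zeta/2+o(1)}$. On the other hand,

$$
\|X_i\beta\|\ge c\log n,\qquad \max_l\|x_{il}\|\le C\sqrt{\log n},\qquad \|u\|_\infty\le C\lambda .
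$$

So at least $n^\zeta$ noise covariates are selected.

Finally, let $p=O(n)$. The last bound, Lemma 5(a) and (12) give $\bar M(\lambda/\tau)\ge cn^\zeta$. Hence $(\lambda/\tau)^2\le2(1-\zeta)\log n+O(1)$. For a given noise covariate $l$ and a given sign, a cluster is eligible and satisfies

$$
\pm\pi^{*\top}x_{il}\ge\{(2-\zeta)\gamma_0\log n\}^{1/2}
$$

with probability at least $n^{-1+\zeta/2-o(1)}$. By a union bound, such a cluster exists for every $l$ and both signs. At its solution $\mp g_l\ge(1+c)\lambda$, and (10) gives $\mp\beta_l>0$. ∎

### S.5 *Proof of Theorem 4*

(1) The uniqueness proofs used (A4) only to exclude (8) through Lemma 3. For binary responses and any $R\in\mathcal R$, let $k$ maximize $|\eta_k|$. Then $w_k\le w_j$ for all $j$, so $|\psi_k|\le C$. Equation (8) would give $(K^{-1}\eta)_k=o(\|\eta\|)$. This contradicts strict dominance of row $k$.

(2) Write $\Omega=R^{-1}$. Suppose that an index $k$ and a vector $f$ have the following properties:

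- $f$ has support $J=\{j\ne k:\Omega_{jk}\ne0\}$, and $\operatorname{sign}f_j=\operatorname{sign}\Omega_{jk}$ on $J$;
- $x=Kf$ satisfies $|x_j|=1$ on $J$ and $x_k<-1$.

We show that $\rho_n=O_p(\ell_n/\sqrt p)$. For $\phi$ supported on $J$, define $(L\phi)_j=-(K\phi)_k-x_j(K\phi)_j$, $j\in J$. If $L\phi=0$, then $\phi=sf$ with $s=-(K\phi)_k=s|x_k|$, so $\phi=0$. Thus $L$ is invertible. The vector $\phi^*=2\ell_nf/(|x_k|-1)$ solves $L\phi^*=2\ell_n\mathbf 1$.

Choose a cluster with $Y_{ik}=1$ and $Y_{ij}=1\{x_j>0\}$ for $j\ne k$. Let $T\ll\omega\ll\ell_n$. For $\|\phi-\phi^*\|\le\omega$ and $\|z\|\le e^{\ell_n/2}$, solve $\tilde S(\beta)+X_i^\top v/n=0$ with $v=\phi/\kappa+z$. As in the proof of Theorem 1(3), $\eta=X_i\beta=K\phi+o(T)$, and no other cluster is extreme.

For $j\ne k$ we have $|r_j|\le e^{O(\omega)}$. Hence $\psi_j=\Omega_{jk}w_jr_k1\{j\in J\}+\hat z_j$, where $\|\hat z\|\le e^{O(\omega)}$. It suffices to solve $z=\hat z$ and $\phi_j=\kappa\Omega_{jk}w_jr_k$ for $j\in J$. The two sides of the last equation have the same sign. On taking logarithms, it becomes

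$$
\phi=\phi^*+L^{-1}E(\phi,z),
$$

where $E$ is continuous and $O(T)$. Brouwer's theorem gives a solution. By (5) and Lemma 2, it yields a root different from $\beta^*$ at distance $O(\ell_n/\sqrt p)$.

It remains to find $k$ and $f$. Let row $k$ of $Q=K^{-1}$ satisfy $Q_{kk}<\sum_{j\ne k}|Q_{kj}|$. For $j\ne k$, choose $x_j=\pm1$ with $Q_{kj}x_j=|Q_{kj}|$. Put $x_k=-\sum_{j\ne k}|Q_{kj}|/Q_{kk}$ and $f=Qx$, so that $f_k=0$. Take $\Omega=I+s(fe_k^\top+e_kf^\top)$ with $s>0$ small, and rescale $\Omega^{-1}$ to have unit diagonal. Rescaling preserves the sign pattern of $\Omega$, so both properties hold.

For a positive AR-1 working correlation, take $k=2$ and $f=-(e_1+e_3)/(K_{11}+K_{13})$. ∎
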